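# On the sharp second order rates of elliptical multivariate regular variation under a marginal condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The second order expansion of an elliptical vector toward its spectral measure is known under Hall's condition on the latent generating variate. This paper determines what remains of it when Hall's condition, with index $\gamma$, is imposed only on the margins of a centered, non-singular, non-spherical elliptical vector of dimension $d\ge2$. The angular law then converges in total variation with exponent $2\gamma/(d+1)$. For the tail of the Euclidean radius and for smooth functions of the direction, such as likelihood scores, the rate depends on the largest multiplicity $m$ of an eigenvalue of the scatter matrix. If $m\ge2$, the exponent is $\gamma(d-m+2)/(d+1)$. If $m=1$, a logarithmic factor is lost, and its exact worst case constant is found for marginal remainders of order $x^{-\gamma}$. Examples show that none of these rates can be improved, for any such scatter matrix.

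Keywords: multivariate regular variation, second order condition, spectral measure, elliptical distribution, Tauberian remainder, lower bound

## 1. Introduction

Heavy-tailed elliptical distributions give a parametric model for the spectral measure of multivariate extremes (cf. Hult and Lindskog, 2002). Since the model is fitted above a finite threshold, the bias depends on how fast the angular law approaches its limit. Kim (2024) obtained this rate for $\mathbf X=V\Sigma^{1/2}\mathbf W$. If the generating variate $V$ satisfies the condition of Hall (1982) with index $\gamma$, then so does the radius $|\mathbf X|$, and the angular law above the level $1/t$ has an expansion of order $t^\gamma$, uniformly over Borel sets. Klüppelberg *et al.* (2007) and Hashorva *et al.* (2014) also start from a second order condition on the latent factor.

However, tail conditions are usually stated and examined for the margins. To first order this makes no difference, because $V$ is regularly varying exactly when a margin is (Hult and Lindskog, 2002; Hashorva and Pakes, 2010; see Jacobsen *et al.*, 2009, for general inverse problems). It is therefore natural to ask whether Kim's theorem holds under Hall's condition on the margins, which is a weaker assumption. Das and Kratz (2017, Remark 2.2) raise a related converse question for nonnegative vectors.

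This paper shows that the answer is negative for every positive definite, non-spherical $\Sigma$, and finds the best possible substitute. Let $m$ be the largest multiplicity of an eigenvalue of $\Sigma$. Under Hall's condition on the margins, the errors of the first order approximations are as follows.

| Quantity | Error |
|---|---|
| Angular law, in total variation | $o(t^{2\gamma/(d+1)})$ |
| Radial tail (relative error) and smooth angular means, $m\ge2$ | $o(t^{\gamma(d-m+2)/(d+1)})$ |
| Radial tail (relative error) and smooth angular means, $m=1$ | $o(t^{\gamma}\log(1/t))$ |

No entry can be replaced by a prescribed rate of smaller order. The logarithm comes from a Hilbert transform attached to the second, fourth, ... principal axes, and its exact constant is obtained.

The first step of the proof is a bound on the tail of $V$. This bound belongs to classical Tauberian remainder theory (cf. Lyttkens, 1956; Ganelius, 1971), as do the smoothing argument and the use of oscillating counterexamples. Inserted into Kim's argument, it gives only the exponent $2\gamma/(d+1)$ for all three rows. The contributions here are the true rates in the last two rows, the exact constant, and matching lower bounds for every non-spherical $\Sigma$.

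Section 2 states Kim's theorem and the marginal condition, and collects the Fourier estimates. Section 3 proves the upper and lower bounds.

## 2. Preliminary

### 2.1. Elliptical multivariate regular variation

Let $d\ge2$ and $\mathbf X=V\Sigma^{1/2}\mathbf W$, where $\mathbf W$ is uniform on the unit sphere $\mathbb S^{d-1}$ and $V>0$ is independent of $\mathbf W$. Throughout, $\Sigma$ is symmetric, positive definite, and not a multiple of the identity. Put
$$R=|\mathbf X|,\qquad \mathbf S=\mathbf X/R,\qquad Y=|\Sigma^{1/2}\mathbf W|.$$
Then $R=VY$, the direction $\mathbf S$ is a function of $\mathbf W$, and $Y=(\mathbf S'\Sigma^{-1}\mathbf S)^{-1/2}$ is bounded away from zero and infinity.

Fix $\alpha,\gamma>0$ and let $\beta=\alpha+\gamma$. For Borel sets $A\subset\mathbb S^{d-1}$, define
$$\Lambda(A)=\frac{E\{Y^\alpha I(\mathbf S\in A)\}}{EY^\alpha},\quad \Lambda_{(\gamma)}(A)=\frac{E\{Y^\beta I(\mathbf S\in A)\}}{EY^\beta},\quad \Lambda_t(A)=P(\mathbf S\in A\mid R>1/t).$$
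We write $\Lambda f=\int f\,d\Lambda$ and $\|\Lambda_t-\Lambda\|=\sup_A|\Lambda_t(A)-\Lambda(A)|$. Functions on the sphere are real valued, and "smooth" means $C^\infty$.

**Theorem 1** (Kim, 2024). *Suppose that, for some $a_1>0$ and $a_2\in\mathbb R$,*
$$\bar F_V(x):=P(V>x)=a_1x^{-\alpha}\{1+a_2x^{-\gamma}+o(x^{-\gamma})\}\quad\text{as }x\to\infty.\tag{2.1}$$
*Let $c_1=a_1EY^\alpha$ and $c_2=a_2EY^\beta/EY^\alpha$. Then*

*(i) $P(R>x)=c_1x^{-\alpha}\{1+c_2x^{-\gamma}+o(x^{-\gamma})\}$ as $x\to\infty$;*

*(ii) $\Lambda_t(A)-\Lambda(A)=c_2t^\gamma\{\Lambda_{(\gamma)}(A)-\Lambda(A)\}+o(t^\gamma)$ as $t\to0$, uniformly in $A$.*

### 2.2. The second order condition on the margins

Let $T=V|W_1|$. For each nonzero vector $\mathbf a$, the variable $|\mathbf a'\mathbf X|$ has the law of $(\mathbf a'\Sigma\mathbf a)^{1/2}T$. Thus a tail condition on $T$ is a condition on any one margin, or equivalently on all linear combinations. Fix $b_1>0$ and $b_2\in\mathbb R$, and define $\eta$ by
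$$P(T>x)=b_1x^{-\alpha}\{1+b_2x^{-\gamma}+x^{-\gamma}\eta(x)\}.$$
For $0\le D<\infty$, write $V\in\mathcal M(D)$ if $\limsup_{x\to\infty}|\eta(x)|\le D$. The class $\mathcal M(0)$ expresses Hall's condition for the margins.

Let
$$B(z)=E|W_1|^z=\frac{\Gamma(d/2)\,\Gamma((z+1)/2)}{\sqrt\pi\,\Gamma((z+d)/2)},\qquad a_1=\frac{b_1}{B(\alpha)},\qquad a_2=\frac{b_2B(\alpha)}{B(\beta)},$$
and define $c_1,c_2$ as in Theorem 1. With these constants, (2.1) implies $V\in\mathcal M(0)$ by dominated convergence.

For bounded measurable $f$, put
$$\Delta_f(x)=\frac{E\{f(\mathbf S)I(R>x)\}}{c_1x^{-\alpha}}-\Lambda f-c_2x^{-\gamma}\Lambda_{(\gamma)}f.$$
Then $\Delta_1$ is the remainder in Theorem 1(i), and
$$\Lambda_tf-\Lambda f=\frac{c_2t^\gamma(\Lambda_{(\gamma)}f-\Lambda f)+\Delta_{f-\Lambda f}(1/t)}{1+c_2t^\gamma+\Delta_1(1/t)}.\tag{2.2}$$
Hence both parts of Theorem 1 are statements about $\Delta_f$.

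From now on, $x=e^u=1/t$. Define $g$ and $G$ by
$$\bar F_V(e^u)=a_1e^{-\alpha u}\{1+a_2e^{-\gamma u}+g(u)\},\qquad G(u)=e^{\gamma u}g(u),\tag{2.3}$$
and introduce the finite measures
$$Q(dv)=E\{|W_1|^\beta I(\log|W_1|\in dv)\},\qquad K_f(dv)=E\{f(\mathbf S)Y^\beta I(\log Y\in dv)\}.$$
The measure $Q$ is supported in $(-\infty,0]$, and the signed measure $K_f$ has compact support. Conditioning on $\mathbf W$ gives
$$H(u):=B(\alpha)\eta(e^u)=(G*Q)(u),\qquad \Delta_f(e^u)=\frac{e^{-\gamma u}}{EY^\alpha}(G*K_f)(u).\tag{2.4}$$

### 2.3. Fourier estimates

Let $\lambda_1>\dots>\lambda_J$ be the distinct eigenvalues of $\Sigma$, with multiplicities $m_1,\dots,m_J$. Put
$$m=\max_jm_j,\quad v_j=\tfrac12\log\lambda_j,\quad \kappa=\frac{d-1}2,\quad \kappa_j=\frac{d-m_j}2,\quad \kappa_*=\frac{d-m}2>0.$$
Let $\bar f_j$ be the average of $f$ over the unit sphere of the $j$th eigenspace. When $m=1$, this is $\{f(\mathbf e_j)+f(-\mathbf e_j)\}/2$ for a unit eigenvector $\mathbf e_j$, and we put
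$$w_j=\lambda_j^{\beta/2}\prod_{k\ne j}|1-\lambda_k/\lambda_j|^{-1/2}.$$

The Fourier transform is $\hat K(\xi)=\int e^{i\xi v}K(dv)$. Write $p\in\mathcal P^r$ if $p$ is smooth on $\mathbb R$ and $|p^{(k)}(\xi)|\le C_k(1+|\xi|)^{r-k}$ for all $k\ge0$.

We have $\hat Q(\xi)=B(\beta+i\xi)$. The function $1/B$ is analytic for $\operatorname{Re}z>-d$. By Stirling's formula, it equals $\sqrt\pi\,\Gamma(d/2)^{-1}(z/2)^\kappa\{1+O(1/|z|)\}$ for large $z$ with $|\arg z|\le3\pi/4$. Cauchy's estimates then show that $1/\hat Q\in\mathcal P^\kappa$ and
$$\frac1{\hat Q(\xi)}=\frac{\sqrt\pi\,e^{i\pi\kappa/2}}{2^\kappa\Gamma(d/2)}\,\xi^\kappa+p(\xi)\quad(\xi\ge1),\qquad\text{for some }p\in\mathcal P^{\kappa-1}.\tag{2.5}$$

A *mollifier* is a real function $\phi\in C_c^\infty(-1,1)$ with integral one. We put $\phi_\epsilon(v)=\phi(v/\epsilon)/\epsilon$ for $0<\epsilon\le1$. Constants below never depend on $\epsilon$.

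**Lemma 1.** *Let $p\in\mathcal P^r$ and let $\phi$ be a mollifier.*

*(i) If $\hat\Psi=p\hat\phi_\epsilon$, then $|\Psi(v)|\le Cv^{-2}$ for $|v|\ge1$. If moreover $r>0$, then $\|\Psi\|_1\le C\epsilon^{-r}$.*

*(ii) If $r<0$, then $p=\hat q$ for some $q\in L^1$. If moreover $\hat\phi(\xi)=1+O(|\xi|^N)$ at zero for an integer $N>-r$, then $\|q-q*\phi_\epsilon\|_1\le C\epsilon^{-r}$.*

**Proof:** The functions $\hat\phi_\epsilon$ are bounded in $\mathcal P^0$. Hence $|v^k\Psi(v)|\le\|\hat\Psi^{(k)}\|_1\le C$ for an integer $k>\max(r+1,1)$, which gives the pointwise bound.

For the other assertions, split $p$ by a smooth dyadic partition of unity into pieces supported where $1+|\xi|\asymp2^n$, $n\ge0$. Apply the Carlson–Beurling inequality $\|h\|_1\le C(\|\hat h\|_2\|\hat h'\|_2)^{1/2}$ to each piece. The $n$th pieces of $\Psi$, $q$ and $q-q*\phi_\epsilon$ have $L^1$ norms at most
$$C2^{nr}\min\{1,(2^n\epsilon)^{-r-1}\},\qquad C2^{nr},\qquad C2^{nr}\min\{1,(2^n\epsilon)^N\},$$
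respectively. Summing over $n$ completes the proof. $\square$

**Lemma 2.** *Let $h$ be smooth on $\mathbb S^{d-1}$, and let $\psi$ be real and smooth on $(0,\infty)$ with nonvanishing derivative. Then*
$$E\{h(\mathbf W)e^{i\xi\psi(Y)}\}=\sum_{j=1}^Je^{i\xi\psi(\sqrt{\lambda_j})}p_j(\xi),\qquad p_j\in\mathcal P^{-\kappa_j},\quad p_j(-\xi)=\overline{p_j(\xi)}.$$
*On $\xi\ge1$, the difference $p_j(\xi)-\zeta_j\bar h_j\xi^{-\kappa_j}$ agrees with an element of $\mathcal P^{-\kappa_j-1}$, where $\zeta_j\ne0$ does not depend on $h$. The estimates are uniform for $h$ in a bounded subset of $C^\infty(\mathbb S^{d-1})$. If $m=1$ and $\psi=\log$, then*
$$\zeta_j=\frac{2^\kappa\Gamma(d/2)}{\sqrt\pi}\,e^{-i\pi\kappa/2}\,i^{j-1}\prod_{k\ne j}|1-\lambda_k/\lambda_j|^{-1/2}.$$

**Proof:** The critical points of $\mathbf w'\Sigma\mathbf w$ on the sphere are the unit eigenvectors. Use a partition of unity. The part away from the eigenvectors contributes a Schwartz function of $\xi$, which is absorbed in $p_1$.

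Near the $j$th eigenspace, write $\mathbf w=(1-|\mathbf y|^2)^{1/2}\boldsymbol\omega+\mathbf y$. Here $\boldsymbol\omega$ is a unit vector in the eigenspace and $\mathbf y$ is orthogonal to that space. Under the uniform law, $\boldsymbol\omega$ is uniform and independent of $\mathbf y$, whose density is proportional to $(1-|\mathbf y|^2)^{m_j/2-1}$. Moreover,
$$Y^2=\lambda_j+\mathbf y'(\Sigma-\lambda_jI)\mathbf y$$
does not depend on $\boldsymbol\omega$. Averaging over $\boldsymbol\omega$ leaves an integral over $\mathbb R^{d-m_j}$ whose phase $\Phi$ has a nondegenerate critical point at $\mathbf y=0$.

For such an integral in $n$ variables with amplitude $a$, the stationary phase theorem gives the leading term
$$e^{i\xi\Phi(0)}(2\pi/\xi)^{n/2}|\det\Phi''(0)|^{-1/2}e^{i\pi\operatorname{sgn}\Phi''(0)/4}a(0).$$
The expansion proceeds in powers of $1/\xi$ and can be differentiated after removal of $e^{i\xi\Phi(0)}$. Its remainders are controlled by finitely many derivatives of $a$ (Hörmander, 1990, Section 7.7; Stein, 1993, Chapter VIII). This proves the general assertions.

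If $m=1$ and $\psi=\log$, the density of $\mathbf y$ at zero is $\Gamma(d/2)\pi^{-d/2}$. The Hessian has eigenvalues $\lambda_k/\lambda_j-1$, $k\ne j$, and signature $2j-1-d$. These values give the formula for $\zeta_j$. $\square$

Define Schwartz functions $\Psi_\epsilon$ and $\Psi_{f,\epsilon}$ by
$$\hat\Psi_\epsilon=\hat\phi_\epsilon/\hat Q,\qquad \Psi_{f,\epsilon}=K_f*\Psi_\epsilon.$$
By Lemma 1, $\|\Psi_\epsilon\|_1\le C\epsilon^{-\kappa}$, and both functions are $O(v^{-2})$ as $|v|\to\infty$, uniformly in $\epsilon$. Let $\rho=\min\{1,\frac12\min_{j\ne k}|v_j-v_k|\}$.

**Lemma 3.** *Let $f$ be smooth and $\epsilon<\rho/2$.*

*(i) If $m\ge2$, then $\|\Psi_{f,\epsilon}\|_1\le C\epsilon^{-(\kappa-\kappa_*)}$.*

*(ii) If $m=1$, then*
$$\Psi_{f,\epsilon}(v)=\sum_{j\text{ even}}(-1)^{j/2-1}w_j\bar f_j\,\frac{I(\epsilon<|v-v_j|<\rho)}{\pi(v-v_j)}+r_\epsilon(v),\qquad \|r_\epsilon\|_1\le C.$$

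**Proof:** Apply Lemma 2 with $\psi=\log$ and $h=f(\mathbf S)Y^\beta$. Since $\mathbf S=\mathbf W$ when $\mathbf W$ is an eigenvector, $\bar h_j=\lambda_j^{\beta/2}\bar f_j$. We obtain
$$\hat K_f=\sum_je^{i\xi v_j}p_j,\quad p_j\in\mathcal P^{-\kappa_*},\qquad q_j:=p_j/\hat Q\in\mathcal P^{\kappa-\kappa_*}.\tag{2.6}$$
If $m\ge2$, then $\kappa>\kappa_*$, and (i) follows from Lemma 1(i).

Let $m=1$. By (2.5) and the formula for $\zeta_j$, on $|\xi|\ge1$ the difference
$$q_j(\xi)-(i\operatorname{sgn}\xi)^{j-1}w_j\bar f_j$$
agrees with an element of $\mathcal P^{-1}$. For odd $j$, therefore, $q_j$ is a constant plus an element of $\mathcal P^{-1}$. By Lemma 1(ii), it is the transform of a finite measure.

For even $j$, choose an even $\chi\in C_c^\infty(\mathbb R)$ that equals one near zero, and let $\mathcal H$ be the principal value distribution $\chi(v)/(\pi v)$. Since $\hat{\mathcal H}'=i\hat\chi/\pi$ and $\hat{\mathcal H}(0)=0$, the function $\hat{\mathcal H}-i\operatorname{sgn}\xi$ decreases rapidly with all derivatives on $|\xi|\ge1$. Hence
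$$q_j-(-1)^{j/2-1}w_j\bar f_j\hat{\mathcal H}\in\mathcal P^{-1},$$
and this difference is again the transform of a finite measure.

Finally, $(\mathcal H*\phi_\epsilon)(v)$ is $O(1/\epsilon)$ for $|v|\le2\epsilon$, and equals $\chi(v)/(\pi v)+O(\epsilon/v^2)$ for $|v|>2\epsilon$. Its $L^1$ distance from $I(\epsilon<|v|<\rho)/(\pi v)$ is thus bounded. This proves (ii). $\square$

## 3. Main result

Put
$$\theta=\frac{2\gamma}{d+1},\qquad \theta_m=\frac{\gamma(d-m+2)}{d+1},$$
so that $\gamma=(1+\kappa)\theta$ and $\theta_m=(1+\kappa_*)\theta$. When $m=1$, put
$$L(f)=\frac{4\gamma}{\pi(d+1)}\,\frac{E|W_1|^\alpha}{EY^\alpha}\sum_{j\text{ even}}w_j|\bar f_j|.$$

**Theorem 2.** *Assume that $V\in\mathcal M(D)$ with $0\le D<\infty$, and let $f$ be smooth. There are constants $C$, depending only on $\Sigma,\alpha,\gamma$, and $C_f$, depending also on $f$, such that the following hold.*

*(i) $\displaystyle\limsup_{t\to0}t^{-\theta}\|\Lambda_t-\Lambda\|\le CD^{\theta/\gamma}$.*

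*(ii) If $m\ge2$, then $\displaystyle\limsup_{x\to\infty}x^{\theta_m}|\Delta_f(x)|\le C_fD^{\theta_m/\gamma}$.*

*(iii) If $m=1$, then $\displaystyle\limsup_{x\to\infty}\frac{x^\gamma|\Delta_f(x)|}{\log x}\le DL(f)$.*

*The bounds in (ii) and (iii) also hold for $|\Lambda_{1/x}f-\Lambda f|$, with $f-\Lambda f$ in place of $f$ on the right.*

**Proof:** Let
$$U(u)=e^{\beta u}\bar F_V(e^u)/a_1=e^{\gamma u}+a_2+G(u).$$
Since $\bar F_V(x)P(|W_1|>1/2)\le P(T>x/2)$, we have $U(u)\le Ce^{\gamma u}$ for large $u$, with $C$ depending only on $d$ and $\alpha$. In particular, $G(u)=O(1+e^{\gamma u})$ on $\mathbb R$. Monotonicity of $\bar F_V$ gives $U(u+h)\le e^{\beta h}U(u)$ for $h\ge0$. Therefore, for large $u$ and $0\le h\le1$,
$$G(u+h)-G(u)\le U(u+h)-U(u)\le Che^{\gamma u}.\tag{3.1}$$

The function $\hat\Psi_\epsilon$ is analytic and rapidly decreasing in the strip $0\le\operatorname{Im}\xi\le\gamma$. Shifting the contour shows that $e^{-\gamma v}\Psi_\epsilon(v)$ is integrable. Also $\int e^{-\gamma v}Q(dv)=B(\alpha)<\infty$ and $Q*\Psi_\epsilon=\phi_\epsilon$. Fubini's theorem and (2.4) now give
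$$G*\phi_\epsilon=H*\Psi_\epsilon,\qquad G*K_f*\phi_\epsilon=H*\Psi_{f,\epsilon}.\tag{3.2}$$
The function $H$ is bounded on $\mathbb R$, and $\limsup_{u\to\infty}|H(u)|\le B(\alpha)D$. Let $\Psi$ be either kernel in (3.2). Splitting the convolution at $|v|=u/2$ yields, uniformly in $\epsilon$,
$$|(H*\Psi)(u)|\le\{B(\alpha)D+o(1)\}\|\Psi\|_1+o(1)\quad\text{as }u\to\infty.\tag{3.3}$$

We first prove (i). Fix $\delta>D^{1/(1+\kappa)}$ and take $\epsilon=\delta e^{-\theta u}$. For a nonnegative mollifier supported in $(0,1)$, (3.1) gives
$$G(u)\le(G*\phi_\epsilon)(u)+C\epsilon e^{\gamma u}.$$
For one supported in $(-1,0)$, it gives $G(u)\ge(G*\phi_\epsilon)(u)-C\epsilon e^{\gamma u}$. By (3.2) and (3.3), for large $u$,
$$|G(u)|\le C\epsilon e^{\gamma u}+C\delta^{1+\kappa}\epsilon^{-\kappa}\le C\delta e^{\kappa\theta u}.\tag{3.4}$$
Thus (2.4) gives $|\Delta_f(x)|\le C\delta x^{-\theta}\sup|f|$ for large $x$, uniformly over bounded measurable $f$. Since $\theta<\gamma$, (i) follows from (2.2) on letting $\delta$ decrease to $D^{1/(1+\kappa)}$.

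For (ii) and (iii), keep the same $\epsilon$ and take a mollifier whose moments of orders $1,\dots,d-1$ vanish. By (3.2),
$$G*K_f=H*\Psi_{f,\epsilon}+G*(K_f-K_f*\phi_\epsilon).$$
By (2.6) and Lemma 1(ii), $K_f-K_f*\phi_\epsilon$ has total variation at most $C\epsilon^{\kappa_*}$. It is supported in a fixed compact set, so (3.4) gives
$$|\{G*(K_f-K_f*\phi_\epsilon)\}(u)|\le C\delta^{1+\kappa_*}e^{(\kappa-\kappa_*)\theta u}.\tag{3.5}$$

If $m\ge2$, then (3.3) and Lemma 3(i) give the same bound for $|(H*\Psi_{f,\epsilon})(u)|$. Since $\gamma-(\kappa-\kappa_*)\theta=\theta_m$, (ii) follows from (2.4) on letting $\delta$ decrease to $D^{1/(1+\kappa)}$.

If $m=1$, the right side of (3.5) is constant, while Lemma 3(ii) gives
$$\|\Psi_{f,\epsilon}\|_1\le\frac{2\theta u}\pi\sum_{j\text{ even}}w_j|\bar f_j|+O(1).$$
Combining this with (3.3) and (2.4) proves (iii). The last assertion follows from (2.2). $\square$

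The next theorem shows that the three rates are optimal for all $\alpha,\gamma,b_1,b_2$ and $\Sigma$, and that the constant in (iii) is exact.

**Theorem 3.** *Let $\ell$ be any positive function with $\ell(x)\to0$ as $x\to\infty$.*

*(i) There is $V\in\mathcal M(0)$ such that*
$$\liminf_{t\to0}\frac{\|\Lambda_t-\Lambda\|}{\ell(1/t)\,t^\theta}>0\qquad\text{and}\qquad\limsup_{x\to\infty}\frac{x^{\theta_m}|\Delta_f(x)|}{\ell(x)}>0,$$
*the latter for every smooth $f$ having $\bar f_j\ne0$ for some $j$ with $m_j=m$. For each $D>0$, the same holds with $\ell$ replaced by $1$ and some $V\in\mathcal M(D)$. In that case one can take, for a small constant $c>0$ and large $x$,*
$$\bar F_V(x)=a_1x^{-\alpha}\{1+a_2x^{-\gamma}+cx^{-\theta}\sin(x^\theta)\}.$$

*(ii) Let $m=1$. For each $D>0$, there is $V\in\mathcal M(D)$ for which equality holds in Theorem 2(iii) for every smooth $f$. There is also $V\in\mathcal M(0)$ such that, for every smooth $f$,*
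$$\limsup_{x\to\infty}\frac{x^\gamma|\Delta_f(x)|}{\ell(x)\log x}\ge L(f).$$

*Each $V$ can be chosen with a smooth density. Those in $\mathcal M(0)$ also satisfy the von Mises condition $-x\bar F_V'(x)/\bar F_V(x)\to\alpha$.*

**Proof:** Each $V$ is specified through $g$ in (2.3). Suppose that $g$ is smooth, $g(u)\to0$, and $\limsup_{u\to\infty}|g'(u)|<\alpha$. Then the right side of the first equation in (2.3) has a negative derivative for large $u$. It is therefore the tail of a positive variable with a smooth density. If $g'(u)\to0$, the von Mises condition holds. By the supports of $Q$ and $K_f$, (2.4) involves only this tail when $u$ is large.

We need an amplitude function $c(u)$. For $D>0$, it is a positive constant. For $D=0$, choose a bounded nonincreasing function $\ell^*$ on $\mathbb R$ that tends to zero and satisfies $\ell^*(u)\ge\max\{\ell(e^u),u^{-1/2}\}$ for large $u$. Put
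$$c(u)=\int\ell^*(v)\operatorname{sech}(u-v)\,dv.$$
Then $c\ge\ell^*$ and $c(u)\to0$. In both cases $c$ is nonincreasing and $|c^{(k)}|\le C_kc$ for all $k$. In particular, $c(u-v)\asymp c(u)$ for bounded $v$.

We first prove (i). Take
$$g(u)=c(u)e^{-\theta u}\sin(e^{\theta u}),$$
so that $g'(u)=\theta c(u)\cos(e^{\theta u})+o(1)$. In the constant case, choose $c<\alpha/\theta$. With $N=x^\theta$, (2.4) gives
$$B(\alpha)\eta(x)=N^\kappa\operatorname{Im}E\big\{c(u-\log|W_1|)\,|W_1|^{\alpha+\theta}e^{iN|W_1|^{-\theta}}\big\}.$$

The density of $|W_1|$ is proportional to $(1-w^2)^{\kappa-1}$. Substituting $y=w^{-\theta}-1$ turns the expectation into $e^{iN}\int_0^\infty e^{iNy}a(y)\,dy$, where
$$|a^{(k)}(y)|\le C_kc(u)y^{\kappa-1-k}\quad(0<y\le1),\qquad |a^{(k)}(y)|\le C_kc(u)y^{-2}\quad(y\ge1).$$
Split this integral with a smooth cutoff at $y\asymp1/N$. Bound the inner part directly, and integrate the outer part by parts $k>\kappa$ times. Both parts are $O(c(u)N^{-\kappa})$. Hence $|\eta(x)|\le Cc(u)$, and $V\in\mathcal M(D)$, after decreasing $c$ in the constant case.

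Next, (2.4) gives
$$\Delta_f(x)=\frac{x^{-\theta}}{EY^\alpha}\,E\big\{f(\mathbf S)Y^{\alpha+\theta}c(u-\log Y)\sin(NY^{-\theta})\big\}.\tag{3.6}$$
Let $f_t(\mathbf s)=\sin\{N(\mathbf s'\Sigma^{-1}\mathbf s)^{\theta/2}\}$, so that $f_t(\mathbf S)=\sin(NY^{-\theta})$. Lemma 2 shows that $\Lambda f_t\to0$ and $\Lambda(f_t^2)\to1/2$. By (3.6), for large $x$,
$$\Delta_{f_t}(x)\ge C^{-1}c(u)x^{-\theta},\qquad |\Delta_1(x)|\le Cc(u)x^{-\theta}.$$
Also $x^{-\gamma}=o(c(u)x^{-\theta})$. Thus (2.2) gives $\Lambda_tf_t-\Lambda f_t\ge C^{-1}c(u)t^\theta$ for all small $t$. Since $|f_t|\le1$, the total variation bound follows.

For a fixed smooth $f$, apply Lemma 2 to (3.6) with $\psi(y)=y^{-\theta}$ and
$$h=f(\mathbf S)Y^{\alpha+\theta}c(u-\log Y)/c(u).$$
These functions form a bounded subset of $C^\infty$. We obtain
$$\frac{x^{\theta_m}\Delta_f(x)}{c(u)}=\operatorname{Im}\sum_{j:\,m_j=m}z_j(u)\,e^{iN\lambda_j^{-\theta/2}}+o(1),\qquad z_j(u)=\frac{\zeta_j\bar f_j\lambda_j^{(\alpha+\theta)/2}c(u-v_j)}{c(u)\,EY^\alpha}.$$
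Here $|z_j(u)|\asymp|\bar f_j|$ and $dz_j/dN=O(1/N)$. The frequencies $\lambda_j^{-\theta/2}$ are positive and distinct. Consequently, as $N_0\to\infty$, the mean square of the right side over $N\in[N_0,N_0+\sqrt{N_0}]$ is
$$\tfrac12\sum_{j:\,m_j=m}|z_j(\theta^{-1}\log N_0)|^2+o(1).$$
This is bounded away from zero, which proves (i).

For (ii), take a nonnegative mollifier. For $n\ge n_0$, with $n_0$ large, put
$$u_n=n^2,\qquad \epsilon_n=u_ne^{-\theta u_n},$$
and let $D_n=D$ if $D>0$ and $D_n=c(u_n)$ if $D=0$. Let $(\sigma_{n,j})_{j\text{ even}}$ run periodically through all sign vectors. Define $H_n$ and $G_n$ by
$$H_n(-v)=\sum_{j\text{ even}}\sigma_{n,j}\operatorname{sgn}(v-v_j)\,I(|v-v_j|<\rho),\qquad G_n=H_n*\Psi_{\epsilon_n}.$$
The functions $H_n$ are bounded by one and supported in a fixed interval. Apply Lemma 1(i) with $p=(-i\xi)^k/\hat Q$. For each $k\ge0$ and a fixed large $M$, it gives
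$$\|G_n^{(k)}\|_\infty\le C_k\epsilon_n^{-\kappa-k},\qquad |G_n^{(k)}(v)|\le C_kv^{-2}\quad(|v|\ge M).\tag{3.7}$$

Now take
$$G(u)=B(\alpha)\sum_{n\ge n_0}D_nG_n(u-u_n).$$
By (3.7), $G$ is smooth, and the series of absolute values is $O(1+e^{\gamma u})$. Since $\epsilon_n^{-\kappa-1}=u_n^{-\kappa-1}e^{\gamma u_n}$, both $G$ and $G'$ are $o(e^{\gamma u})$ as $u\to\infty$. Hence $g$ and $g'$ tend to zero, and $V$ is well defined. Termwise convolution with $Q$ gives, for large $u$,
$$\eta(e^u)=\sum_nD_n(H_n*\phi_{\epsilon_n})(u-u_n).$$
The summands have disjoint supports and are bounded by $D_n$. Thus $V\in\mathcal M(D)$.

In $(G*K_f)(u_n)$, the terms with index other than $n$ contribute $O(1)$ by (3.7). For the remaining term, Lemma 3(ii) gives
$$(G_n*K_f)(0)=\int H_n(-v)\Psi_{f,\epsilon_n}(v)\,dv=\frac2\pi\log\frac1{\epsilon_n}\sum_{j\text{ even}}\sigma_{n,j}(-1)^{j/2-1}w_j\bar f_j+O(1).$$
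For infinitely many $n$, the last sum equals $\sum_{j\text{ even}}w_j|\bar f_j|$. Moreover, $\log(1/\epsilon_n)\sim\theta u_n$ and $D_nu_n\to\infty$. Along these $n$, (2.4) yields
$$\frac{e^{\gamma u_n}\Delta_f(e^{u_n})}{D_nu_n}\to L(f).$$
Together with Theorem 2(iii), this proves (ii). $\square$

The spectral measure has a density proportional to $(\mathbf s'\Sigma^{-1}\mathbf s)^{-(\alpha+d)/2}$ with respect to the uniform law (cf. Kim, 2024). Let $\Pi$ be the orthogonal projection onto the first eigenspace. The score for $\log\lambda_1$ is
$$f_*=\frac{\alpha+d}2\,(q-\Lambda q),\qquad q(\mathbf s)=\frac{|\Pi\mathbf s|^2}{\lambda_1\,\mathbf s'\Sigma^{-1}\mathbf s}.$$

**Corollary 1.** *For every positive definite $\Sigma$ that is not a multiple of the identity, the following hold.*

*(i) There is $V\in\mathcal M(0)$ such that*
$$\limsup_{x\to\infty}x^\gamma\Big|\frac{P(R>x)}{c_1x^{-\alpha}}-1\Big|=\infty\qquad\text{and}\qquad\limsup_{t\to0}t^{-\gamma}|\Lambda_tf_*|=\infty.$$

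*(ii) For every positive $\ell$ tending to zero, there are $V\in\mathcal M(0)$ and a single Borel set $A$ such that*
$$\limsup_{t\to0}\frac{|\Lambda_t(A)-\Lambda(A)|}{\ell(1/t)\,t^\theta}=\infty.$$

**Proof:** The function $q$ equals one on the first eigenspace and zero on the others, and $0<\Lambda q<1$. Hence both $1$ and $f_*$ have nonzero average on every eigenspace. Apply Theorem 3 with $\ell(x)=(\log x)^{-1/2}$, using part (i) if $m\ge2$ and part (ii) if $m=1$. Since $\theta_m<\gamma$ for $m\ge2$, assertion (i) follows from the definition of $\Delta_1$ and (2.2).

For (ii), apply Theorem 3(i) to $\ell^{1/2}$. The signed measures $n^\theta(\Lambda_{1/n}-\Lambda)/\ell(n)$ are then unbounded in total variation. By Nikodym's theorem, a setwise bounded family of finite signed measures on a $\sigma$-field is uniformly bounded (Dunford and Schwartz, 1958, Theorem IV.9.8). Hence these measures are unbounded on some $A$. $\square$

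**Remark 1.** For a sample of size $n$ and a threshold $x_n\to\infty$, let $k=nP(R>x_n)$. The normalized score
$$k^{-1/2}\sum_{i=1}^nf_*(\mathbf S_i)I(R_i>x_n)$$
has mean $\sqrt k\,\Lambda_{1/x_n}f_*$. Under (2.1), this mean tends to zero whenever $\sqrt k\,x_n^{-\gamma}\to0$. By Corollary 1, that threshold rule does not even keep the mean bounded under Hall's condition on the margins. By Theorem 2, a valid rule for $\mathcal M(0)$ is $\sqrt k\,x_n^{-\theta_m}=O(1)$ if $m\ge2$, and $\sqrt k\,x_n^{-\gamma}\log x_n=O(1)$ if $m=1$.

**Remark 2.** The multivariate $t$-distribution satisfies (2.1) with $\gamma=2$ and suffers no loss. Suppose, however, that the margins are only known to share its first two tail terms. A non-identity equicorrelation matrix with $d=10$ has $m=9$. The best guaranteed exponents are then $4/11$ for total variation and $6/11$ for the radius and the score $f_*$, in place of $2$. For $d=2$, we have $m=1$, and the exact radial constant is
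$$L(1)=\frac{4\gamma}{3\pi}\,\frac{E|W_1|^\alpha}{EY^\alpha}\,\frac{\lambda_2^{(\alpha+\gamma+1)/2}}{\sqrt{\lambda_1-\lambda_2}}.$$

**Remark 3.** A finite amount of additional smoothness reduces the losses but does not remove them. Suppose that $g$ also has bounded derivatives up to an integer order $s\ge2$ near infinity, and put $\theta'=\gamma/(s+\kappa)$. With a mollifier having enough vanishing moments, Taylor's formula replaces the term $C\epsilon e^{\gamma u}$ in (3.4) by $O(\epsilon^se^{\gamma u})$. Taking $\epsilon=e^{-\theta'u}$, the proof of Theorem 2 gives the orders $t^{s\theta'}$ in (i) and $x^{-(s+\kappa_*)\theta'}$ in (ii), and the constant $(\theta'/\theta)L(f)$ in (iii). For $D>0$, these are attained by the constructions in Theorem 3 with $g(u)=ce^{-s\theta'u}\sin(e^{\theta'u})$ and $\epsilon_n=u_ne^{-\theta'u_n}$, respectively.
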